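\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof that the Geometric Chung-Lu Model is Well-defined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Geometric Chung-Lu model is a random graph whose edge probabilities depend on the distances between vertices and on one weight per vertex. The weights have to reproduce a prescribed sequence of expected degrees. Kami\'nski, Pra\l{}at, and Th\'eberge proved that, on three or more vertices, such weights exist exactly when each degree is below the sum of the others, and that they are unique.

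The hard part is existence. The weights are the critical points of a classical likelihood function, but the model has no loops, and so this function need not attain its supremum.

In this paper, we remove that obstacle with a one-line inequality, obtained by ignoring all edges except those at one vertex. The complete proof, including invertibility of the Jacobian matrix, takes about a page and uses only elementary calculus.
\end{abstract}

\section{Introduction}

Random graphs with given expected degrees, such as the Chung-Lu model~\cite{CL}, are a standard baseline against which real networks are measured. Kami\'nski, Pra\l{}at, and Th\'eberge~\cite{KPT} introduced a geometric version of this model and used it to score graph embeddings. Its parameters are specified only implicitly, by a system of quadratic equations, and the main theorem of~\cite{KPT} says when this system has a unique positive solution. Existence is proved there by continuation. One builds a solvable instance, deforms it towards the given one using the inverse function theorem, and analyzes subsequences to show that the solution does not escape on the way.

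The same system appears in matrix scaling, where one seeks a positive diagonal matrix $D$ such that $DAD$ has given row sums; see~\cite{Idel} for a survey. Marshall and Olkin~\cite{MO} found $D$ by optimization when $A$ is strictly copositive, a hypothesis that fails here since the diagonal of $A$ is zero. Brualdi~\cite{Brualdi} showed that a symmetric nonnegative $A$ can be scaled exactly when some symmetric nonnegative matrix with the same zero pattern has the required row sums. To apply this, one still has to construct that matrix. Convex optimization gives streamlined proofs of criteria of this kind, as in the work of Rothblum and Schneider~\cite{RS} on two-sided scaling and of Friedland~\cite{Friedland} on tensors. For the zero pattern considered here, the case of equal row sums is deduced from general scaling theory in~\cite{LCK}. For related degree equations, Hillar and Wibisono~\cite{HW} combine the theory of exponential families with a description of the degree sequences of weighted graphs. These routes have two stages: a general existence criterion is proved, and then its hypothesis is verified.

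\medskip

Can one go from the degree condition to the weights in a single step? We show that one can. The function we maximize is classical. Its negative logarithm is the symmetric form of the logarithmic barrier of matrix scaling, which~\cite[Section~3.2]{Idel} traces back to Gorman and to~\cite{MO}. Our contribution is inequality~(\ref{eq:star}), in which the degree condition appears as the sign of an exponent, and from which it is immediate that the maximum is attained. We are not aware of an earlier proof based on it. It requires no continuation, auxiliary matrix, convexity, or case analysis. The other two parts of the proof are condensed from~\cite{KPT}. Necessity is the same count as there. For uniqueness we keep their idea of looking at the Jacobian matrix halfway between two solutions, and combine it with the familiar sum of squares for the signless Laplacian (see, for example,~\cite{DR}). No cited result is used in the proofs.

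\medskip

Section~\ref{sec:model} recalls the model and explains the idea. The theorem is stated and proved in Section~\ref{sec:proof}, which can be read on its own. Section~\ref{sec:future} lists some further questions. Appendix~\ref{apdx:zeros}, which is not needed for the theorem, shows that the same argument allows some pairs of vertices to be forbidden.

\section{Geometric Chung-Lu Model}\label{sec:model}

Throughout, $[n]=\{1,\ldots,n\}$ and $\R_+=(0,\infty)$.

\subsection{The Model}

Let $v_1,\ldots,v_n$ be the vertices of a graph with degrees $b_1,\ldots,b_n$, and let $d_{ij}$ be the distance between $v_i$ and $v_j$ in some embedding. Fix a positive non-increasing function $g$, and put $a_{ij}=g(d_{ij})$ for $i\ne j$ and $a_{ii}=0$. The model of~\cite{KPT} joins $v_i$ and $v_j$ with probability $a_{ij}x_ix_j$ (read as an expected number of edges if it exceeds one). The weights $x_i\in\R_+$ must make the expected degree $x_i\sum_j a_{ij}x_j$ of each $v_i$ equal to $b_i$.

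\subsection{Intuition Behind the Proof}

Where should the weights come from? If the numbers of edges between pairs are independent Poisson variables with means $a_{jk}x_jx_k$, then the probability of seeing a given graph with degrees $b_1,\ldots,b_n$ is, as a function of the weights, proportional to
\[
\prod_{j} x_j^{b_j}\ \prod_{j<k} e^{-a_{jk}x_jx_k}.
\]
As usual for such models (compare~\cite{KN}), the weights that maximize this likelihood reproduce the degrees. The only issue is whether there is a maximum.

The exponential factors penalize products $x_jx_k$ but not individual weights. Hence, one weight $x_i$ can grow without penalty, provided that all other weights shrink like $1/x_i$. Such a move gains a factor $x_i^{b_i}$ from $v_i$ and loses a factor $x_i^{b_j}$ from each other vertex $v_j$. It is a net loss exactly when $b_i<\sum_{j\ne i}b_j$. Only the pairs containing $v_i$ took part in this calculation, which suggests discarding all other pairs from the start.

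\section{The Model is Well-defined}\label{sec:proof}

The geometry plays no further role. Let $A=(a_{ij})$ be any symmetric $n\times n$ matrix with $a_{ii}=0$ and $a_{ij}>0$ for $i\ne j$, and let $\bb\in\R_+^n$. We look for $\bx\in\R_+^n$ satisfying
\begin{equation}\label{eq:system}
f_i(\bx) := x_i\sum_{j=1}^n a_{ij}x_j = b_i \qquad \text{for all } i\in[n].
\end{equation}
For $n=2$, both left-hand sides equal $a_{12}x_1x_2$, so there is no solution if $b_1\ne b_2$ and a curve of solutions if $b_1=b_2$. Larger values of $n$ are covered by the main theorem of~\cite{KPT}.

\begin{theorem}[Kami\'nski, Pra\l{}at, and Th\'eberge]\label{thm:main}
Let $n\ge3$. System~(\ref{eq:system}) has a solution in $\R_+^n$ if and only if $\sum_i b_i>2\max_i b_i$, that is,
\begin{equation}\label{eq:condition}
\delta_i := \Big(\sum_{j\ne i}b_j\Big)-b_i>0 \qquad \text{for all } i\in[n].
\end{equation}
The solution is unique. Moreover, the Jacobian matrix $J$ of $f=(f_1,\ldots,f_n)$ is invertible at every point of $\R_+^n$, so $f$ is a local diffeomorphism there.
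\end{theorem}

We treat uniqueness (together with the Jacobian matrix), then necessity, and then sufficiency. The three arguments are independent of each other.

\subsection{Uniqueness}\label{sec:uniqueness}

Suppose that $J(\bv)\bs=\mathbf{0}$ for some $\bv\in\R_+^n$ and $\bs\in\R^n$. With $u_i=s_i/v_i$, row $i$ of this equation reads
\[
0=\sum_{j}a_{ij}(s_iv_j+v_is_j)=\sum_j a_{ij}v_iv_j(u_i+u_j).
\]
Multiplying by $u_i$, summing over $i$, and using the symmetry of $A$, we get
\begin{equation}\label{eq:squares}
0=\sum_{i<j}a_{ij}v_iv_j(u_i+u_j)^2 .
\end{equation}
Thus $u_i=-u_j$ whenever $i\ne j$. Any three distinct indices $i,j,k$ give $u_i=-u_j=u_k=-u_i$. Since $n\ge3$, it follows that $\bs=\mathbf{0}$, and so $J(\bv)$ is invertible.

Now let $\bx,\by\in\R_+^n$ be solutions. The identity $(x_i-y_i)(x_j+y_j)+(x_i+y_i)(x_j-y_j)=2(x_ix_j-y_iy_j)$ gives
\[
J(\bx+\by)\,(\bx-\by)=2\big(f(\bx)-f(\by)\big)=\mathbf{0},
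\]
and therefore $\bx=\by$.

\subsection{Necessity}

Let $\bx\in\R_+^n$ be a solution and fix $i$. In the sum $\sum_{j\ne i}b_j=\sum_{j\ne i}\sum_k a_{jk}x_jx_k$, the terms with $k=i$ add up to $b_i$. Hence, as $n\ge3$,
\[
\delta_i=\sum_{j\ne i}\sum_{k\ne i}a_{jk}x_jx_k>0.
\]

\subsection{Sufficiency}\label{sec:sufficiency}

Assume~(\ref{eq:condition}), and consider the continuous function
\[
L(\bx)=\prod_{j} x_j^{b_j}\ \prod_{j<k} e^{-a_{jk}x_jx_k}, \qquad \bx\in[0,\infty)^n .
\]
Fix $i\in[n]$. By the definition of $\delta_i$, we have $x_i^{\delta_i}\prod_j x_j^{b_j}=\prod_{j\ne i}(x_ix_j)^{b_j}$. Every exponential factor of $L$ is at most $1$, so keeping only those that involve $x_i$ gives
\begin{equation}\label{eq:star}
x_i^{\delta_i}\,L(\bx)\ \le\ \prod_{j\ne i}(x_ix_j)^{b_j}\,e^{-a_{ij}x_ix_j}\ \le\ C_i
\end{equation}
for a constant $C_i$, because each function $t\mapsto t^{b_j}e^{-a_{ij}t}$ is bounded on $[0,\infty)$.

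Let $\one=(1,\ldots,1)$. Since $L(\one)>0$ and all $\delta_i>0$, inequality~(\ref{eq:star}) bounds every coordinate on the closed, nonempty set $K=\{\bx\in[0,\infty)^n: L(\bx)\ge L(\one)\}$. So $K$ is compact, and $L$ attains its global maximum at some $\bx\in K$. All coordinates of $\bx$ are positive, as $L(\bx)>0$. The partial derivatives therefore vanish at $\bx$:
\[
0=\frac{\partial \log L}{\partial x_i}(\bx)=\frac{b_i}{x_i}-\sum_{j}a_{ij}x_j \qquad\text{for all } i\in[n].
\]
This is~(\ref{eq:system}), and Theorem~\ref{thm:main} is proved. \qed

\section{Future Directions}\label{sec:future}

The proof is short because the star at a single vertex reaches every other vertex. Appendix~\ref{apdx:zeros} shows that it is enough for each star to reach more than half of the total degree. For sparse matrices $A$, the criterion for existence is known~\cite{Brualdi}, but a single star no longer controls the likelihood. It would be interesting to have an equally direct inequality in that setting.

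The model also has a directed version~\cite{KKPT}, and an extension of the framework to hypergraphs is proposed in~\cite{KPT}. The natural likelihoods there have the same product form, so one may ask whether the edges at a few vertices again suffice to show that a maximum exists.

\appendix

\section{Appendix --- Pairs with Zero Probability}\label{apdx:zeros}

The particular function $g$ used in the experiments of~\cite{KPT} vanishes at the largest distance, while the theorem assumes positivity. The authors deal with this by perturbing $g$. Under a mild condition, the proof above applies with no perturbation. (Existence below can also be obtained from~\cite{Brualdi}.)

\begin{proposition}
Let $A$ be symmetric and nonnegative with zero diagonal, let $\bb\in\R_+^n$, and put $N(i)=\{j: a_{ij}>0\}$. If
\[
\delta_i':=\sum_{j\in N(i)}b_j-\sum_{j\notin N(i)}b_j>0\qquad\text{for all } i\in[n],
\]
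then~(\ref{eq:system}) has exactly one solution in $\R_+^n$.
\end{proposition}

\begin{proof}
Each set $N(i)$ carries more than half of $\sum_j b_j$, so these sets are nonempty and any two of them meet. Given $i$, choose $j\in N(i)$ and $k\in N(i)\cap N(j)$. Then $a_{ij},a_{jk},a_{ki}>0$, so~(\ref{eq:squares}) still forces $u_i=0$. Uniqueness follows as in Subsection~\ref{sec:uniqueness}.

For existence, let $\bx\in[0,\infty)^n$ and let $x_i$ be a largest coordinate of $\bx$. Using $x_j^{b_j}\le x_i^{b_j}$ for $j\notin N(i)$, we get
\[
x_i^{\delta_i'}\,L(\bx)\ \le\ \prod_{j\in N(i)}(x_ix_j)^{b_j}\,e^{-a_{ij}x_ix_j}\ \le\ C_i'
\]
for a constant $C_i'$. Hence, the largest coordinate is bounded on $K$, and the rest of Subsection~\ref{sec:sufficiency} is unchanged.
\end{proof}

In particular, suppose that $v_1,v_2$ is the only pair at the largest distance. Then the unperturbed model has unique weights whenever each of $b_1+b_2,\,b_3,\ldots,b_n$ is less than half of the total degree.

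\end{document}
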